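\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\overline B}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Forward-backward algorithm with constant step-size:\\
a necessary and sufficient condition for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward algorithm with a small constant step-size is known to
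minimize the sum of two convex functions $\psi+\varphi$ when $\nabla\varphi$ is
Lipschitz continuous on bounded sets. We determine exactly for which functions
$\varphi$ this result holds. In a Hilbert space of dimension at least two, small
step-sizes give convergence from a prescribed bounded set, for all $\psi$ having
a given solution, if and only if $\varphi$ is bounded on bounded sets and has a
quadratic upper bound near that solution. No differentiability is needed
elsewhere. When the objective has local quadratic growth, the local upper bound
alone gives linear convergence from any given initial point. Without a growth or
boundedness assumption, no local regularity suffices: we construct a convex
$C^\infty$ function with a minimizer, and an initial point from which the gradient
method is unbounded for every constant step-size. We apply the results to
variational mean field games whose dual gradient is not locally Lipschitz.
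\end{abstract}

\section{Introduction}

This article is devoted to the following problem.

\begin{problem}\label{prob:main}
Let $\HH$ be a real Hilbert space, let $\psi\colon\HH\to\left]-\infty,+\infty\right]$
be proper, lower semicontinuous, and convex, and let $\varphi\colon\HH\to\RR$ be
continuous and convex. For every $x\in\HH$, fix a subgradient
$Gx\in\partial\varphi(x)$. The goal is to
\[
\underset{x\in\HH}{\text{\rm minimize}}\;\;\Phi(x):=\psi(x)+\varphi(x).
\]
The set $S$ of minimizers is supposed to be nonempty.
\end{problem}

If $\varphi$ is G\^ateaux differentiable, then $G=\nabla\varphi$. Given
$x_0\in\HH$ and $\gamma>0$, the \emph{forward-backward splitting} (FBS) reads
\begin{equation}\label{e:FBS}
(\forall n\in\NN)\quad x_{n+1}=\prox_{\gamma\psi}(x_n-\gamma Gx_n).
\end{equation}
Its weak convergence is classical when $\nabla\varphi$ is $L$-Lipschitz continuous
on $\HH$ and $\gamma<2/L$ \cite{CW}. Motivated by mean field games,
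Brice\~no-Arias, Silva, and Yang \cite[Theorem~5]{BSY} extended it to gradients
that are Lipschitz continuous on every ball. In their theorem $S$ is bounded, and
$L$ is a Lipschitz constant on balls centered at the solutions and containing
$x_0$. The convergence is linear if $\varphi$ is strongly convex on such a ball.

Most other results beyond the globally Lipschitz setting modify \eqref{e:FBS}.
They select a new step-size at each iteration, either by a linesearch
\cite{BN,BLN,Salzo} or from observed gradients \cite{MM,LTSP,Tupitsa}. For constant
step-sizes and $\psi=0$, conditions anchored at the minimizers were studied in
\cite{ZY,GGGM}. The closest work of this kind is by Goujaud, Taylor, and
Dieuleveut \cite{GTD}. For convex functions on $\RR^d$ satisfying
$\varphi-\min\varphi\le Ld_S^2/2$ everywhere, they prove an optimal averaged rate
for the step-size $1/L$. All of these are sufficient conditions.

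We look for the exact condition. For $x^*\in\HH$ and $M>0$, set
\[
\Lambda_M(x^*)=\sup_{0<\|x-x^*\|\le M}
\frac{2\big(\varphi(x)-\varphi(x^*)-\scal{x-x^*}{Gx^*}\big)}{\|x-x^*\|^2}
\in[0,+\infty].
\]
We say that $\varphi$ is \emph{quadratically bounded at $x^*$} if
$\Lambda_r(x^*)<+\infty$ for some $r>0$. Our results are the following.

\begin{enumerate}[(1)]
\item \emph{Sufficiency} (Theorem~\ref{t:conv}). If $x^*\in S$,
$\|x_0-x^*\|\le M$, and $\gamma\Lambda_{2M}(x^*)<1$, then FBS converges weakly and
the objective gaps are summable. The constant $1$ is optimal. Under the
assumptions of \cite{BSY}, the whole range $\gamma<2/L$ is recovered.

\item \emph{A purely local version} (Theorem~\ref{t:conv}). If $\varphi$ is
quadratically bounded at $x^*\in S$ and $\Phi$ grows quadratically near $x^*$,
then, for every $x_0$, FBS converges linearly for all small $\gamma$. Here
$\varphi$ may be unbounded on bounded sets.

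\item \emph{Necessity} (Theorem~\ref{t:nec} and Corollary~\ref{c:iff}). Let
$\dim\HH\ge2$. The step-size threshold $\gamma_M(x^*)$ that is valid for all $\psi$
with $x^*\in S$ and all $x_0$ with $\|x_0-x^*\|\le M$ satisfies, for \emph{every}
continuous convex $\varphi$,
\[
\frac{1}{\Lambda_{2M}(x^*)}\le\gamma_M(x^*)\le\frac{3168}{\Lambda_{M/6}(x^*)}.
\]
If $\varphi$ is Fr\'echet differentiable but not quadratically bounded at $x^*$, a
single $\psi$ produces cycles arbitrarily close to $x^*$ for every small
step-size.

\item \emph{Locally Lipschitz gradients are not enough} (Theorem~\ref{t:counter}).
In infinite dimension, there are a convex $C^\infty$ function $\varphi$ with a
minimizer and a point $x_0$ such that \eqref{e:FBS}, with $\psi=0$, is unbounded
for every $\gamma>0$.
\end{enumerate}

The first result extends an inequality of \cite{GTD} to the local, composite, and
infinite-dimensional setting. To the best of our knowledge, the other three have
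no counterpart in the literature. As in \cite{BSY}, the admissible step-sizes
depend on a solution, and computing them requires a priori bounds. We have not
tried to optimize the constant $3168$.

Section~\ref{sec:prelim} collects the notation and the known facts that we use.
Convergence is proved in Section~\ref{sec:conv} and its converse in
Section~\ref{sec:nec}. Section~\ref{sec:counter} contains the $C^\infty$ example,
and Section~\ref{sec:mfg} treats mean field games.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{BC}. The closed ball with center $x$ and radius
$M$ is $\BB_M(x)$, and $\Gamma_0(\HH)$ is the set of proper lower semicontinuous
convex functions on $\HH$. For $\psi\in\Gamma_0(\HH)$,
\begin{equation}\label{e:prox}
p=\prox_{\gamma\psi}x\quad\Leftrightarrow\quad (x-p)/\gamma\in\partial\psi(p).
\end{equation}
By Opial's lemma \cite[Lemma~2.47]{BC}, a sequence converges weakly to a point of
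$S$ if its weak sequential cluster points lie in $S$ and its distance to each
point of $S$ converges.

Let $z_0$ be the projection of $x_0$ onto the closure of $\dom\psi$. The
\emph{flow} issued from $x_0$ is the continuous solution
$z\colon\left[0,+\infty\right[\to\HH$ to $-\dot z\in\partial\Phi(z)$ with
$z(0)=z_0$. By \cite[Chapter~III]{Brezis}, it exists, $\Phi\circ z$ is finite and
nonincreasing on $\left]0,+\infty\right[$, and, for $0\le s<t$ and $y\in\dom\psi$,
\begin{equation}\label{e:EVI}
\|z(t)-y\|^2\le\|z(s)-y\|^2+2(t-s)\big(\Phi(y)-\Phi(z(t))\big).
\end{equation}
Taking $y\in S$ shows that $z$ is bounded and that $\Phi(z(t))\to\min\Phi$. In
finite dimension, it follows that $z(t)$ converges to a point of $S$.

Given $x^*\in\dom\psi$, replace $\varphi$, $\psi$, and $G$ by
\[
\varphi(x^*+\cdot)-\varphi(x^*)-\scal{\cdot}{Gx^*},\qquad
\psi(x^*+\cdot)-\psi(x^*)+\scal{\cdot}{Gx^*},\qquad G(x^*+\cdot)-Gx^*.
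\]
This translates $S$, the flow, and the iterates by $-x^*$. Hence, in the proofs of
Sections~\ref{sec:conv} and~\ref{sec:nec}, we assume that
\begin{equation}\label{e:norm}
x^*=0,\qquad G0=0,\qquad\varphi\ge\varphi(0)=0,\qquad\psi(0)=0.
\end{equation}
The subgradient inequality then gives, for every $x\in\HH$ and $\delta>0$,
\begin{equation}\label{e:sub}
\varphi(x)\le\scal{x}{Gx}\qquad\text{and}\qquad
\delta\|Gx\|\le\sup\varphi\big(\BB_\delta(x)\big).
\end{equation}
If, in addition, $0\in S$ and $\varphi$ is quadratically bounded at $0$, then
\begin{equation}\label{e:psipos}
\psi\ge0,
\end{equation}
because $0\le\Phi(tx)\le t\psi(x)+O(t^2)$ as $t\downarrow0$.

\section{Forward-backward algorithm for quadratically bounded functions}
\label{sec:conv}

Throughout this section, $x^*\in S$ is a solution at which $\varphi$ is
quadratically bounded. For $\kappa>0$, define
\[
C_\kappa=\big\{x\in\HH\;\big|\;\|Gx-Gx^*\|^2\le\kappa\scal{x-x^*}{Gx-Gx^*}\big\}.
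\]
The property $C_\kappa=\HH$ is known as star-cocoercivity (see, e.g., \cite{GLG}).
We first locate points of $C_\kappa$, using a local form of the inequality in
\cite[Theorem~2.6]{GTD}.

\begin{proposition}\label{p:BH}
Let $r>0$ and $\kappa>0$ satisfy $2\Lambda_r(x^*)\le\kappa$. Then $C_\kappa$
contains every $x$ such that $2\|Gx-Gx^*\|\le\kappa r$. In particular,
$\BB_{r/2}(x^*)\subset C_\kappa$.
\end{proposition}

\begin{proof}
Set $u=Gx$ and $y=2u/\kappa$. If $\|y\|\le r$, then
\[
\frac{2\|u\|^2}{\kappa}-\scal{x}{u}=\scal{y-x}{u}\le\varphi(y)
\le\frac{\kappa}{4}\|y\|^2=\frac{\|u\|^2}{\kappa},
\]
and so $x\in C_\kappa$. If $\|x\|\le r/2$, then \eqref{e:sub} with $\delta=r/2$
yields $2\|u\|\le\kappa r$.
\end{proof}

\begin{proposition}\label{p:step}
Assume \eqref{e:norm}, let $\gamma\in\left]0,2/\kappa\right[$, and set
$\tau=\gamma(2-\gamma\kappa)$. If $x_n\in C_\kappa$, then
\begin{equation}\label{e:step}
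\|x_{n+1}\|^2+2\gamma\psi(x_{n+1})+\tau\scal{x_n}{Gx_n}\le\|x_n\|^2.
\end{equation}
Consequently, if $x_0,\dots,x_n\in C_\kappa$, then
$\sum_{k=0}^n\|Gx_k\|^2\le\kappa\|x_0\|^2/\tau$.
\end{proposition}

\begin{proof}
By \eqref{e:prox}, $x_{n+1}+\gamma s=x_n-\gamma Gx_n$ for some
$s\in\partial\psi(x_{n+1})$. Take squared norms and use
$\scal{x_{n+1}}{s}\ge\psi(x_{n+1})$ and $x_n\in C_\kappa$ to get \eqref{e:step}.
The last assertion follows by summation, in view of \eqref{e:psipos}.
\end{proof}

In infinite dimension, $G$ may be unbounded on $\BB_{\|x_0-x^*\|}(x^*)$. We then
keep the iterates in $C_\kappa$ by confining them to a tube around the flow.
Adding two variational inequalities, as we do below, is a standard device in the
error analysis of gradient flows \cite{NSV}.

\begin{proposition}\label{p:tube}
Let $z$ be the flow issued from $x_0\in\HH$. Suppose that
\begin{equation}\label{e:tube}
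\varphi\text{ is bounded above on }\bigcup_{t\ge0}\BB_{2\delta}(z(t))
\text{ for some }\delta>0.
\end{equation}
Then there exist $\kappa>0$ and $\overline\gamma\in\left]0,1/\kappa\right]$ such
that $(x_n)_{n\in\NN}\subset C_\kappa$ whenever $0<\gamma\le\overline\gamma$.
Moreover, \eqref{e:tube} holds for every $x_0$ if each bounded minimizing sequence
of $\Phi$ has a strongly convergent subsequence.
\end{proposition}

\begin{proof}
Since $z$ is bounded, the normalization \eqref{e:norm} preserves \eqref{e:tube}.
By \eqref{e:sub}, $G$ is bounded on $U=\{x_0\}\cup\bigcup_{t\ge0}\BB_\delta(z(t))$.
Proposition~\ref{p:BH} thus provides $\kappa>0$ such that $U\subset C_\kappa$. Let
$\gamma\le1/\kappa$ and set
\[
u_n=Gx_n,\qquad z_n=z(n\gamma),\qquad
\Delta_n=\|x_{n+1}-z_n\|^2+2\gamma\psi(x_{n+1}).
\]
Let $y\in\dom\psi$ and write $d=x_n-x_{n+1}=\gamma(u_n+s)$, with
$s\in\partial\psi(x_{n+1})$. The subgradient inequalities for $\varphi$ at $x_n$
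and for $\psi$ at $x_{n+1}$ give
\begin{align*}
\|x_{n+1}-y\|^2&=\|x_n-y\|^2-\|d\|^2+2\gamma\scal{y-x_{n+1}}{u_n+s}\\
&\le\|x_n-y\|^2-\|d\|^2+2\gamma\scal{d}{u_n}
 +2\gamma\big(\Phi(y)-\varphi(x_n)-\psi(x_{n+1})\big)\\
&\le\|x_n-y\|^2+\gamma^2\|u_n\|^2
 +2\gamma\big(\Phi(y)-\varphi(x_n)-\psi(x_{n+1})\big).
\end{align*}
For $n\ge1$, take $y=z_n$ and add the inequality
$\|z_n-x_n\|^2\le\|z_{n-1}-x_n\|^2+2\gamma(\Phi(x_n)-\Phi(z_n))$, which comes from
\eqref{e:EVI}. This yields
\begin{equation}\label{e:Delta}
\Delta_n\le\Delta_{n-1}+\gamma^2\|u_n\|^2.
\end{equation}

Next, set $p=x_0-\gamma u_0$. For every $y\in\dom\psi$, \eqref{e:prox} implies
\[
\|x_1-y\|^2+2\gamma\psi(x_1)\le\|p-y\|^2-\|p-x_1\|^2+2\gamma\psi(y).
\]
Since $\|p-x_1\|\ge\|x_0-z_0\|-\gamma\|u_0\|$, we obtain
\[
\limsup_{\gamma\downarrow0}\Delta_0\le
2\|y-z_0\|^2+2\big(\|x_0-y\|^2-\|x_0-z_0\|^2\big).
\]
Letting $y\to z_0$ shows that $\Delta_0\to0$ as $\gamma\downarrow0$. Choose
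$\overline\gamma\le1/\kappa$ such that $\Delta_0+\gamma\kappa\|x_0\|^2\le\delta^2$
for all $\gamma\le\overline\gamma$. For such $\gamma$, suppose that
$x_0,\dots,x_n\in U$. Since $\tau\ge\gamma$, Proposition~\ref{p:step} and
\eqref{e:Delta} give $\Delta_n\le\delta^2$. Hence $x_{n+1}\in U$, and the first
assertion follows by induction.

Under the hypothesis of the last assertion, the range of $z$ is relatively
compact, because $z$ is continuous, bounded, and minimizing. A continuous function
is bounded on some uniform neighborhood of a compact set, which gives
\eqref{e:tube}.
\end{proof}

We are ready for the convergence theorem.

\begin{theorem}\label{t:conv}
In Problem~\ref{prob:main}, suppose that $\varphi$ is quadratically bounded at
some $x^*\in S$, and let $x_0\in\HH$. Let $\kappa>0$ and $\gamma>0$ satisfy one of
the following:
\begin{enumerate}[{\rm(a)}]
\item\label{c:a} $x_0\in\BB_M(x^*)\subset C_\kappa$ and $\gamma<2/\kappa$. The
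inclusion holds whenever $\kappa\ge2\Lambda_{2M}(x^*)$.
\item\label{c:b} Condition \eqref{e:tube} holds and $\gamma\le\overline\gamma$,
where $\kappa$ and $\overline\gamma$ are given by Proposition~\ref{p:tube}.
\end{enumerate}
Set $\tau=\gamma(2-\gamma\kappa)$. Then the sequence \eqref{e:FBS} has the
following properties.
\begin{enumerate}[{\rm(i)}]
\item\label{t:i} $(\|x_n-x^*\|)_{n\in\NN}$ is nonincreasing and
$\sum_{n\ge1}\big(\Phi(x_n)-\min\Phi\big)\le\|x_0-x^*\|^2/\tau$.
\item\label{t:ii} $(x_n)_{n\in\NN}$ converges weakly to a point of $S$.
\item\label{t:iii} Suppose that, for some $\mu>0$ and $R>0$,
\begin{equation}\label{e:QG}
(\forall x\in\BB_R(x^*))\quad\Phi(x)\ge\min\Phi+\frac{\mu}{2}\|x-x^*\|^2.
\end{equation}
Then some iterate $x_{n_0}$ lies in $\BB_R(x^*)$, and
\[
(\forall n\ge n_0)\quad
\|x_{n+1}-x^*\|^2\le\Big(1+\frac{\tau\mu}{2}\Big)^{n_0-n}\|x_{n_0}-x^*\|^2.
\]
\end{enumerate}
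Furthermore, \eqref{e:QG} implies \eqref{e:tube} for every $x_0\in\HH$.
\end{theorem}

\begin{proof}
The last sentence of \eqref{c:a} is Proposition~\ref{p:BH}. In both cases all the
iterates lie in $C_\kappa$. This follows from \eqref{e:step} by induction in case
\eqref{c:a}, and from Proposition~\ref{p:tube} in case \eqref{c:b}.

\eqref{t:i}: The monotonicity is contained in \eqref{e:step}. For $n\ge1$, set
$E_n=\|x_n\|^2+\tau\psi(x_n)$. Since $\tau\le2\gamma$, we deduce from
\eqref{e:sub}, \eqref{e:psipos}, and \eqref{e:step} that
\begin{equation}\label{e:E}
(\forall n\ge0)\quad E_{n+1}\le\|x_n\|^2\qquad\text{and}\qquad
(\forall n\ge1)\quad E_{n+1}\le E_n-\tau\Phi(x_n).
\end{equation}
Summing gives the estimate.

\eqref{t:ii}: By \eqref{t:i} and weak lower semicontinuity, every weak sequential
cluster point is in $S$. Let $y\in S$. Since $\varphi$ and $\psi$ are nonnegative
and $\Phi(y)=0$, the point $y$ minimizes both. Thus $y=\prox_{\gamma\psi}y$ and
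$\scal{x_n-y}{Gx_n}\ge0$, so that
\[
\|x_{n+1}-y\|^2\le\|x_n-y-\gamma Gx_n\|^2\le\|x_n-y\|^2+\gamma^2\|Gx_n\|^2.
\]
The last term is summable by Proposition~\ref{p:step}. Hence
$(\|x_n-y\|)_{n\in\NN}$ converges, and Opial's lemma applies.

\eqref{t:iii}: By convexity, \eqref{e:QG} gives $\Phi\ge\mu R^2/2$ outside
$\BB_R(0)$. Therefore every minimizing sequence converges strongly to $0$. This
proves the existence of $n_0$ and, by Proposition~\ref{p:tube}, the final
assertion of the theorem. For $n>n_0$ we have $x_n\in\BB_R(0)$, and hence
$E_n\le(2/\mu+\tau)\Phi(x_n)$. Then \eqref{e:E} yields
$E_{n+1}\le E_n/(1+\tau\mu/2)$ and $E_{n_0+1}\le\|x_{n_0}\|^2$, which is the
result.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $\nabla\varphi$ is $L$-Lipschitz continuous on an open ball
centered at $x^*$ and containing $x_0$. By \cite[Theorem~3.1]{PAV}, it is
$1/L$-cocoercive there. Hence \eqref{c:a} holds with $\kappa=L$ and every
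$\gamma<2/L$, and we recover \cite[Theorem~5(i)]{BSY}. Condition \eqref{e:QG} is
weaker than the strong convexity assumed in \cite[Theorem~5(ii)]{BSY}, although
the contraction factor obtained there may be smaller when both results apply.

\item The bound $\gamma\Lambda_{2M}(x^*)<1$ has the best possible constant. Let
$\HH=\RR$, $\psi=0$, and $\varphi(t)=2\max\{|t|-1,0\}$. Then $\Lambda_M(0)=1$ for
$M\ge2$, and, for every $\gamma>1$, the choice $x_0=\gamma$ gives
$x_n=(-1)^n\gamma$. Both facts persist if $\varphi$ is convolved with an even
mollifier supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon$ small. For
the mollified function, Theorem~\ref{t:conv} allows every $\gamma<1$, whereas
\cite{BSY} requires $\gamma<2\varepsilon$ when $|x_0|\ge2$.
\end{enumerate}
\end{remark}

\section{Necessity of the quadratic bound}\label{sec:nec}

In this section $\dim\HH\ge2$. The function $\varphi$, the selection $G$, and the
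point $x^*$ are given, and we construct $\psi$. By \eqref{e:prox}, two distinct
points $x$ and $y$ form a $2$-cycle of \eqref{e:FBS} if and only if
\begin{equation}\label{e:cycle}
s_\gamma:=\frac{y-x}{\gamma}-Gy\in\partial\psi(x)\qquad\text{and}\qquad
s'_\gamma:=\frac{x-y}{\gamma}-Gx\in\partial\psi(y).
\end{equation}
Building cycles by convex interpolation is a known way to disprove convergence on
a class of functions \cite{GDT}. The difficulty here is that $\varphi$ is
prescribed and arbitrary. The next two propositions are stated under
\eqref{e:norm}.

\begin{proposition}\label{p:trap}
Let $0<\alpha\le\beta$ and $t>0$, and let $x,y\in\HH$ satisfy one of the following:
\begin{enumerate}[{\rm(A)}]
\item\label{A} $\|x\|=t$, $y=-x$, and $\min\{\varphi(x),\varphi(y)\}>2t^2/\alpha$.
\item\label{B} $x=t(2e-e')$ and $y=t(4e+e')$ for orthonormal vectors $e$ and $e'$,
$\max\{\varphi(y),\varphi(x+y)\}\le t^2/\beta$, and $\varphi(x)\ge22t^2/\alpha$.
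\end{enumerate}
Then there is a convex function $g\ge0$, with Lipschitz constant at most
$3t/\alpha+\|Gx\|+\|Gy\|$, which vanishes near $0$, is positive at $x$, at $y$, and
outside $\BB_t(0)$, and satisfies $s_\gamma\in\partial g(x)$ and
$s'_\gamma\in\partial g(y)$ for every $\gamma\in[\alpha,\beta]$.
\end{proposition}

\begin{proof}
Set $d=y-x$. We first find $a>0$ and $b>0$ such that, for every
$\gamma\in[\alpha,\beta]$,
\begin{equation}\label{e:interp}
\scal{x}{s_\gamma}\ge2a,\qquad\scal{y}{s'_\gamma}\ge a+b,\qquad
\scal{d}{s_\gamma}\le b-a\le\scal{d}{s'_\gamma}.
\end{equation}

\eqref{A}: By \eqref{e:sub}, $\scal{x}{s_\gamma}$ and $\scal{y}{s'_\gamma}$ are at
least $c:=\min\{\varphi(x),\varphi(y)\}-2t^2/\alpha>0$. Since $d=-2x=2y$, we can
take $a=b=c/2$.

\eqref{B}: We have $\scal{d}{x}=2t^2$, $\scal{d}{y}=10t^2$, and $\|d\|^2=8t^2$. The
subgradient inequality gives $\scal{y}{Gy}\ge0$ and
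\begin{gather*}
\scal{x}{Gy}\le\varphi(x+y)-\varphi(y)\le\frac{t^2}{\beta},\\
\scal{y}{Gx}\le\varphi(x+y)-\varphi(x)\le-\frac{21t^2}{\alpha},\qquad
\scal{d}{Gx}\le\varphi(y)-\varphi(x)\le-\frac{21t^2}{\alpha}.
\end{gather*}
Therefore
\[
\scal{x}{s_\gamma}\ge\frac{t^2}{\beta},\qquad
\scal{y}{s'_\gamma}\ge\frac{11t^2}{\alpha},\qquad
\scal{d}{s_\gamma}\le\frac{9t^2}{\alpha},\qquad
\scal{d}{s'_\gamma}\ge\frac{13t^2}{\alpha},
\]
and we can take $a=t^2/(2\beta)$ and $b=10t^2/\alpha$.

Now let $\varepsilon=\min\{t/\alpha,\,a/\|x\|,\,b/\|y\|\}$, and let $g$ be the
supremum of the functions
\[
0,\qquad\varepsilon(\|\cdot\|-t),\qquad a+\scal{\cdot-x}{s_\gamma},\qquad
b+\scal{\cdot-y}{s'_\gamma}\qquad(\gamma\in[\alpha,\beta]).
\]
The Lipschitz bound follows from $\|d\|\le3t$. By \eqref{e:interp}, $g(x)=a$ and
$g(y)=b$, which gives the required subgradients. The functions in the last two
families are equi-Lipschitz and at most $-a$ at $0$, so $g$ vanishes near $0$.
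\end{proof}

\begin{proposition}\label{p:geom}
Let $0<\alpha\le\beta$ and let $p\in\HH$ satisfy $t:=\|p\|>0$ and
$\varphi(p)>22t^2/\alpha$. Suppose that $\min\{\varphi(w),\varphi(-w)\}\le t^2/\beta$
whenever $\|w\|=6t$. Then some pair $(x,y)$ satisfies \eqref{B}.
\end{proposition}

\begin{proof}
Consider the unit circle of a two-dimensional subspace containing $p$. It is
covered by the closed set $\{e\mid\varphi(6te)\le t^2/\beta\}$ and its opposite.
By connectedness these two sets meet, so $\varphi(\pm6te)\le t^2/\beta$ for some
$e$ in the circle. One of the two vectors $e'$ of the circle orthogonal to $e$
satisfies $\varphi(6te')\le t^2/\beta$. By convexity,
$\varphi(t(\pm4e+e'))\le t^2/\beta$.

The point $p$ lies in the convex hull of $t(\pm4e+e')$ and $t(\pm2e-e')$. Hence
$\varphi>22t^2/\alpha$ at one of the last two points. After changing the sign of
$e$ if necessary, we obtain \eqref{B}, since $x+y=6te$.
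\end{proof}

\begin{theorem}\label{t:nec}
Let $\dim\HH\ge2$, let $\varphi$ and $G$ be as in Problem~\ref{prob:main}, and let
$x^*\in\HH$.
\begin{enumerate}[{\rm(i)}]
\item\label{n:i} If $\gamma\Lambda_{M/6}(x^*)>3168$, there is a Lipschitz
continuous convex function $\psi$ such that $S=\{x^*\}$ and FBS has a $2$-cycle in
$\BB_M(x^*)$ for one of the step-sizes $\gamma$ and $\gamma/72$.
\item\label{n:ii} If $\varphi$ is Fr\'echet differentiable but not quadratically
bounded at $x^*$, there are a Lipschitz continuous convex function $\psi$ and
$\beta>0$ such that $S=\{x^*\}$ and, for every $\gamma\in\left]0,\beta\right]$,
every neighborhood of $x^*$ contains a $2$-cycle of FBS.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the fact that $\partial g(x)\subset\partial\psi(x)$ when $g\le\psi$ and
$g(x)=\psi(x)$.

\eqref{n:i}: There is $p$ with $0<t:=\|p\|\le M/6$ and
$\varphi(p)>1584t^2/\gamma=22t^2/(\gamma/72)$. Suppose that some $w$ with
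$\|w\|=6t$ satisfies $\min\{\varphi(w),\varphi(-w)\}>72t^2/\gamma=2\|w\|^2/\gamma$.
Then $(w,-w)$ satisfies \eqref{A} with $\alpha=\beta=\gamma$ and with $6t$ in place
of $t$. Otherwise, Proposition~\ref{p:geom} gives a pair satisfying \eqref{B} with
$\alpha=\beta=\gamma/72$.

In both cases the pair $(x,y)$ lies in $\BB_M(0)$. Take $g$ from
Proposition~\ref{p:trap} and set $\psi=\max\{g,\varepsilon\|\cdot\|\}$, with
$\varepsilon>0$ so small that $\psi=g$ at $x$ and at $y$. Then \eqref{e:cycle}
holds and $S=\{0\}$.

\eqref{n:ii}: We claim that there is $\beta>0$ such that, for every
$\alpha\in\left]0,\beta\right]$, Proposition~\ref{p:trap} applies with arbitrarily
small $t$. If
\[
\limsup_{w\to0}\frac{\min\{\varphi(w),\varphi(-w)\}}{\|w\|^2}=+\infty,
\]
take $\beta=1$ and use \eqref{A}. Otherwise, choose $\beta$ such that this quotient
is at most $1/(36\beta)$ near $0$. Since $\Lambda_r(0)=+\infty$ for every $r>0$,
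Proposition~\ref{p:geom} proves the claim.

Fr\'echet differentiability and \eqref{e:sub}, with $\delta=\|x\|$, imply that
$Gx\to0$ as $x\to0$. Thus, for fixed $\alpha$, the Lipschitz constant in
Proposition~\ref{p:trap} tends to $0$ with $t$. We can therefore choose
recursively, for $k\ge1$ and $\alpha=\beta/k$, a pair $(x^k,y^k)$ with
$t_k\le1/k$ and a function $g_k$ with Lipschitz constant $L_k\le1$, such that, for
every $j<k$,
\[
g_j(x^k)=g_j(y^k)=0,\qquad L_k\|x^j\|\le g_j(x^j),\qquad L_k\|y^j\|\le g_j(y^j).
\]
The function $\psi=\sup_kg_k$ is convex and $1$-Lipschitz continuous, and it
vanishes only at $0$. It agrees with $g_k$ at $x^k$ and at $y^k$. Hence
$(x^k,y^k)$ is a $2$-cycle for every $\gamma\in[\beta/k,\beta]$. Since these pairs
tend to $0$, the result follows.
\end{proof}

Let $\Psi(x^*)$ be the set of functions $\psi\in\Gamma_0(\HH)$ for which
$x^*\in S$. Let $\gamma_M(x^*)$ be the supremum of the numbers $\overline\gamma\ge0$
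such that FBS converges weakly to a solution for all $\psi\in\Psi(x^*)$,
$x_0\in\BB_M(x^*)$, and $\gamma\in\left]0,\overline\gamma\right[$.

\begin{corollary}\label{c:iff}
Let $\dim\HH\ge2$ and $x^*\in\HH$. With the conventions $1/0=+\infty$ and
$1/{+\infty}=0$,
\[
(\forall M>0)\quad
\frac{1}{\Lambda_{2M}(x^*)}\le\gamma_M(x^*)\le\frac{3168}{\Lambda_{M/6}(x^*)}.
\]
In particular:
\begin{enumerate}[{\rm(i)}]
\item $\gamma_M(x^*)>0$ for some $M$ if and only if $\varphi$ is quadratically
bounded at $x^*$.
\item $\gamma_M(x^*)>0$ for every $M$ if and only if $\varphi$ is quadratically
bounded at $x^*$ and bounded on bounded sets.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{t:conv}\eqref{c:a} and
Theorem~\ref{t:nec}\eqref{n:i}. For the last assertion, note that under
\eqref{e:norm} we have $\sup\varphi(\BB_M(0))\le M^2\Lambda_M(0)/2$ and
$\Lambda_M(0)\le\max\{\Lambda_r(0),\,2\sup\varphi(\BB_M(0))/r^2\}$.
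\end{proof}

\begin{remark}
The assumption $\dim\HH\ge2$ cannot be removed. On $\RR$, let
$\varphi(t)=\max\{t,0\}^{3/2}$, which is not quadratically bounded at $0$, and let
$\psi\in\Psi(0)$. The half-line $\left]-\infty,0\right]$ is invariant under FBS,
which reduces there to the proximal point algorithm. A sequence that never enters
this half-line is decreasing, and so converges to a fixed point. Hence FBS
converges for every $\gamma>0$.
\end{remark}

\section{A smooth function for which every step-size fails}\label{sec:counter}

Corollary~\ref{c:iff} concerns step-sizes that work for a whole ball of initial
points. For one fixed initial point, Theorem~\ref{t:conv}\eqref{c:b} might suggest
that a locally Lipschitz gradient always suffices. This is false, so
\eqref{e:tube} cannot be omitted.

\begin{theorem}\label{t:counter}
Let $\HH$ be infinite-dimensional. There exist a convex $C^\infty$ function
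$\varphi\colon\HH\to\RR$, with $\min\varphi=\varphi(0)=0$, and $x_0\in\HH$ such
that, for every $\gamma>0$, the sequence $x_{n+1}=x_n-\gamma\nabla\varphi(x_n)$ is
unbounded.
\end{theorem}

The construction alternates two kinds of terms. Small terms rotate the trajectory
into a new direction with little loss of norm. This mechanism comes from the
examples of Baillon \cite{Baillon} and Hundal \cite{Hundal}. Steep terms barely
disturb the flow, but every sequence whose step-size exceeds a given bound runs
into them. They come in pairs, so that a sequence that only grazes the first one
is caught by the second.

\begin{proof}
Fix an orthonormal family consisting of $\overline e$ and
$(e_k,w_k,w'_k)_{k\in\NN}$, and set
$\HH_k=\operatorname{span}\{e_i,w_i,w'_i\mid i\le k\}$. Let $\ell(s)=0$ for $s\le0$
and $\ell(s)=\int_0^s\exp(-1/r)\,{\rm d}r$ for $s>0$. This function is convex and
$C^\infty$, its derivatives of positive order are bounded, and
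$0<\ell'(s)\le\min\{s,1\}$ for $s>0$.

A \emph{ridge sum} is a finite sum $\phi=\sum_jA_j\ell(\scal{\cdot}{\nu_j}-b_j)$,
with $A_j>0$, \emph{normals} $\nu_j$, and \emph{levels} $b_j\ge0$. Its gradient is
Lipschitz continuous and its set of minimizers is $Z_\phi=\{\phi=0\}$. Call $v$
\emph{monotone} for $\phi$ if $\scal{v}{\nu_j}\le0$ for all $j$, and
\emph{strictly monotone} if all these inequalities are strict. In the first case
$\scal{v}{\nabla\phi}\le0$. In the second, this inequality is strict outside
$Z_\phi$.

Unless stated otherwise, gradient sequences and flows start at $e_0$. For
$\gamma\in\left]0,1\right]$, let $X_\phi(\gamma,\cdot)$ be the piecewise affine
curve whose value at time $n\gamma$ is the $n$th gradient iterate of $\phi$. Let
$X_\phi(0,\cdot)$ be the flow. It stays in a finite-dimensional space, and so it
converges to a point of $Z_\phi$. We use three standard facts.
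\begin{itemize}
\item $X_\phi(\gamma,t)\to X_\phi(0,t)$ as $\gamma\downarrow0$ (convergence of
Euler's method).
\item A perturbation of $\nabla\phi$ of uniform norm $\varepsilon$ changes $X_\phi$
by $O(\varepsilon)$, uniformly on $[0,1]\times[0,T]$ (Gronwall's lemma).
\item If $\gamma\Lip(\nabla\phi)\le1$, then $\Id-\gamma\nabla\phi$ is
nonexpansive, and the distance from $X_\phi(\gamma,t)$ to each point of $Z_\phi$ is
nonincreasing in $t$. The flow has the corresponding properties.
\end{itemize}

Set $D_k=2^{-k-2}$. We construct ridge sums $\phi_k$ and numbers $c_k$ with the
following properties, where $p_k$ is the limit of the flow of $\phi_k$ and
$a_k=\scal{p_k}{e_k}\le1$.
\begin{enumerate}
\item[(H1)] Each term of $\phi_k$ either has level $0$ and normal
$\sin\vartheta\,e_i-\cos\vartheta\,e_{i+1}$, with
$\vartheta\in\left]0,\pi/2\right]$, or has normal $v_i-64w_{i+1}\pm128w'_{i+1}$,
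with $v_i\in\HH_i$. In both cases $i<k$. The angle $\vartheta=\pi/2$ occurs for
each $i<k$.
\item[(H2)] For every $\gamma\in\left]0,1\right]$,
$\sup_t\scal{X_{\phi_k}(\gamma,t)}{e_k+w_k}>c_k$.
\item[(H3)] $1/2+D_k\le c_k\le a_k$ and $\scal{p_k}{e_k+w_k}\le c_k+D_k$.
\end{enumerate}
These hold for $\phi_0=0$ and $c_0=3/4$. Assume that they hold at rank $k$, and set
$\eta=D_k/16$.

Property (H1) has three consequences. First, $e_k$ and $w_k$ are monotone for
$\phi_k$. Second, $\HH_k$ contains a strictly monotone vector: choose its
coordinates along $e_{k-1},\dots,e_0$ successively negative enough, and then those
along $w_1,\dots,w_k$ successively large enough. Third,
$q:=p_k-a_ke_k\in Z_{\phi_k}$. Indeed, if $k\ge1$, only the normals
$\sin\vartheta\,e_{k-1}-\cos\vartheta\,e_k$ involve $e_k$, and the angle $\pi/2$
forces $\scal{p_k}{e_{k-1}}\le0$.

\medskip
\emph{Step 1: separating small and large step-sizes.}
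There exist $T_0$ and $\gamma_k\in\left]0,1/(k+1)\right]$ such that
$\gamma_k\Lip(\nabla\phi_k)<1$ and
\begin{equation}\label{e:small}
(\forall\gamma\in[0,\gamma_k])(\forall t\ge T_0)\quad
\|X_{\phi_k}(\gamma,t)-p_k\|\le\eta/2.
\end{equation}
Let $I_k=[\gamma_k,1]$, and let $(x_n^\gamma)_{n\in\NN}$ be the gradient sequence
of $\phi_k$. By (H2), monotonicity, and compactness, there is $N$ such that
$\scal{x_N^\gamma}{e_k+w_k}>c_k$ for all $\gamma\in I_k$. With $B_{-1}=0$, set
\[
B_k=1+\max\Big\{B_{k-1},\ \max_{\gamma\in I_k,\,n\le N}\|x_n^\gamma\|\Big\}.
\]
Take a strictly monotone $\xi_k\in\HH_k$, so small that $\|\xi_k\|\le1/(4B_k)$ and
that $v_k=e_k+w_k+\xi_k$ satisfies
\[
\scal{p_k}{v_k}\le c_k+D_k+\eta\qquad\text{and}\qquad
(\forall\gamma\in I_k)\quad\scal{x_N^\gamma}{v_k}>c_k.
\]
Then $v_k$ is strictly monotone, $\|v_k\|\le2$, and $\scal{v_k}{e_k}>0$.

For $n\le N$, the function
$\gamma\mapsto\max\{\scal{x_n^\gamma}{v_k}-c_k,\,
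\scal{x_{n+1}^\gamma-x_n^\gamma}{v_k}/2\}$ is continuous on $I_k$. It is also
positive: if its second entry vanishes, then $x_n^\gamma\in Z_{\phi_k}$, and so
$x_n^\gamma=x_N^\gamma$. Hence all these functions exceed some $\sigma_k>0$.

By Gronwall's lemma, there is
$\varepsilon_k\in\left]0,\varepsilon_{k-1}/2\right]$, where $\varepsilon_{-1}=1$,
with the following property. If $\gamma\in I_k$ and
$\sup\|\nabla R\|\le2\varepsilon_k$, then the gradient sequence $(y_n)_{n\in\NN}$
of $\phi_k+R$ satisfies $\scal{y_N}{v_k}>c_k$ and, for every $n\le N$,
\begin{equation}\label{e:cross}
\|y_n-x_n^\gamma\|\le\frac14\quad\text{and}\quad
\Big[\,\scal{y_n}{v_k}>c_k+\sigma_k\ \text{ or }\
\scal{y_{n+1}-y_n}{v_k}>2\sigma_k\,\Big].
\end{equation}

\medskip
\emph{Step 2: rotation.}
Choose $m\ge2$ such that $\delta=\pi/(2m)$ satisfies
$a':=a_k\cos^m\delta\ge a_k-\eta$. For $0\le j\le m$, set
\[
\nu_j=\sin(j\delta)e_k-\cos(j\delta)e_{k+1},\qquad
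q_j=q+a_k\cos^j\!\delta\,\big(\cos(j\delta)e_k+\sin(j\delta)e_{k+1}\big),
\]
and $\eta_j=\eta(1+j/m)/2$. Then $q_0=p_k$, $q_m=q+a'e_{k+1}$, and
$\scal{q_j}{v_k}\le\scal{p_k}{v_k}$. For $j\ge1$, we have
$\scal{q_{j-1}}{\nu_j}>0$ and $q_j=q_{j-1}-\scal{q_{j-1}}{\nu_j}\nu_j$.

Let $\chi_0=\phi_k$. We choose successively
$\lambda_j\in\left]0,\varepsilon_k/m\right]$ and $T_j$ such that
$\chi_j=\chi_{j-1}+\lambda_j\ell(\scal{\cdot}{\nu_j})$ satisfies
$\gamma_k\Lip(\nabla\chi_j)<1$ and
\begin{equation}\label{e:rot}
\begin{aligned}
&(\forall\gamma\in[0,\gamma_k])(\forall t\ge T_j)\quad
\|X_{\chi_j}(\gamma,t)-q_j\|\le\eta_j,\\
&(\forall t\ge0)\quad\scal{X_{\chi_j}(0,t)}{v_k}\le\scal{p_k}{v_k}+2\eta_j.
\end{aligned}
\end{equation}
For $j=0$, this follows from \eqref{e:small} and the monotonicity of $v_k$.

Let $j\ge1$. Take $\lambda_j$ so small that the bound on the Lipschitz constant
persists and that $\|X_{\chi_j}-X_{\chi_{j-1}}\|\le\eta/(4m)$ up to time
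$T_{j-1}+1$. The segment $[q_{j-1},q_j]$ lies in $Z_{\chi_{j-1}}$. Indeed, its
projection onto $\HH_k$ lies in $[q,p_k]\subset Z_{\phi_k}$, and
$\scal{q_l}{\nu_i}\le0$ for $i\le l$. Consequently, the trajectory of $\chi_j$
issued from $q_{j-1}$ stays on this segment. Its coordinate $s$ along $\nu_j$
obeys $s\mapsto s-\gamma\lambda_j\ell'(s)$, or $\dot s=-\lambda_j\ell'(s)$ if
$\gamma=0$. So this trajectory tends to $q_j$ as $t\to+\infty$, uniformly in
$\gamma\in[0,\gamma_k]$.

Start it at the first multiple of $\gamma$ after $T_{j-1}$, or at $T_{j-1}$ if
$\gamma=0$. By nonexpansiveness, $X_{\chi_j}(\gamma,\cdot)$ remains within
$\eta_{j-1}+\eta/(4m)<\eta_j$ of it from then on. Since $\|v_k\|\le2$, both lines
of \eqref{e:rot} follow for $T_j$ large.

Set $\chi=\chi_m$ and $R_k=\chi-\phi_k$. Then $\sup\|\nabla R_k\|\le\varepsilon_k$
and
\begin{equation}\label{e:depth}
(\forall t\ge0)\quad\scal{X_\chi(0,t)}{v_k}\le c_k+D_k+3\eta\le c_k+2D_k.
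\end{equation}

\medskip
\emph{Step 3: two steep terms.}
Set $\omega_k^\pm=v_k-64w_{k+1}\pm128w'_{k+1}$, so that
$\scal{\omega_k^+}{\omega_k^-}<0$. Define
\[
W_k=A_k\Big(\ell\big(\scal{\cdot}{\omega_k^+}-c_k\big)
+\ell\big(\scal{\cdot}{\omega_k^-}-c_k-\sigma_k\big)\Big),
\]
where $A_k\ell(\sigma_k)\ge k$ and $\gamma_kA_k\ell'(\sigma_k)\ge1$. Set
$\phi_{k+1}=\chi+W_k$ and $c_{k+1}=a'-2\eta$. Then (H1) holds at rank $k+1$.

\smallskip
\noindent\textbf{Claim.} \emph{Let $\gamma\in I_k$, and let $R$ and $(y_n)$ be as
in \eqref{e:cross}, with every $y_n$ orthogonal to $w_{k+1}$ and $w'_{k+1}$. Let
$V$ be a differentiable function whose gradient vanishes at $y_0,\dots,y_N$. Then,
at some point of the gradient sequence $(\widetilde y_n)$ of $\phi_k+R+W_k+V$, one
of the two arguments of $\ell$ in $W_k$ exceeds $\sigma_k$.}

\smallskip
To see this, let $n\le N$ be the first index with $\scal{y_n}{v_k}>c_k$. Then
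$\widetilde y_i=y_i$ for $i\le n$. If $\scal{y_n}{v_k}>c_k+\sigma_k$, we are done.
Otherwise, the second term of $W_k$ has zero gradient at $y_n$. So
$\widetilde y_{n+1}=y_{n+1}-\rho\,\omega_k^+$ for some $\rho\ge0$, and
\eqref{e:cross} gives
\[
\scal{\widetilde y_{n+1}}{\omega_k^-}\ge\scal{y_{n+1}}{v_k}>c_k+2\sigma_k.
\]
This proves the claim.

\medskip
\emph{Step 4: verification of {\rm(H2)} and {\rm(H3)} at rank $k+1$.}
Let $(y_n)$ and $(\widetilde y_n)$ be the gradient sequences of $\chi$ and
$\phi_{k+1}$. The coordinates of $\widetilde y_n$ along $e_{k+1}$ and $w_{k+1}$
start at $0$ and are nondecreasing. If $\gamma\in I_k$, apply the claim with
$R=R_k$ and $V=0$. It shows that, in one step, the coordinate along $w_{k+1}$
increases by at least $64\gamma A_k\ell'(\sigma_k)\ge64>c_{k+1}$.

If $\gamma<\gamma_k$, write
$\gamma\nabla W_k(\widetilde y_i)=\rho_i^+\omega_k^++\rho_i^-\omega_k^-$ and
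$r_n=\sum_{i<n}(\rho_i^++\rho_i^-)$. Let $P$ be the orthogonal projection onto
$\HH_k\oplus\RR e_{k+1}$. Then
\[
P\widetilde y_{n+1}=(\Id-\gamma\nabla\chi)(P\widetilde y_n)-(\rho_n^++\rho_n^-)v_k.
\]
Nonexpansiveness gives $\|P\widetilde y_n-y_n\|\le2r_n$, whereas
$\scal{\widetilde y_n}{w_{k+1}}=64r_n$. By \eqref{e:rot}, for large $n$,
\[
\scal{\widetilde y_n}{e_{k+1}+w_{k+1}}\ge\scal{y_n}{e_{k+1}}\ge a'-\eta>c_{k+1}.
\]
This proves (H2).

Now let $X$ and $Y$ be the flows of $\chi$ and $\phi_{k+1}$. Write
$\nabla W_k(Y)=\rho^+\omega_k^++\rho^-\omega_k^-$ and
$r(t)=\int_0^t(\rho^++\rho^-)$. We have $\scal{Y}{\omega_k^\pm}\ge c_k$ whenever
$\rho^\pm>0$, and $\scal{X}{\omega_k^\pm}\le c_k+2D_k$ by \eqref{e:depth}. Since
$\chi$ is convex,
\[
\frac12\frac{\rm d}{{\rm d}t}\|Y-X\|^2\le\scal{X-Y}{\nabla W_k(Y)}\le2D_k\dot r.
\]
Also $64r=\scal{Y-X}{w_{k+1}}\le\|Y-X\|$. Hence
$\|Y-X\|^2\le4D_kr\le\eta\|Y-X\|$, and \eqref{e:rot} yields
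$\|p_{k+1}-q_m\|\le2\eta$. Since $D_{k+1}=8\eta$, we conclude that
\begin{gather*}
a_{k+1}\ge a'-2\eta=c_{k+1}\ge c_k-3\eta\ge\tfrac12+D_{k+1},\\
\scal{p_{k+1}}{e_{k+1}+w_{k+1}}\le a'+4\eta\le c_{k+1}+D_{k+1}.
\end{gather*}
This proves (H3) and completes the induction.

\medskip
\emph{Step 5: conclusion.}
Set $\phi=\sum_{k\in\NN}(R_k+W_k)$. The series $\sum_kR_k$ has unit normals, zero
levels, and summable coefficients, so it defines a $C^\infty$ function. The
vectors $\omega_k^\pm$ are bounded and converge weakly to $0$, while $c_k>1/2$.
Hence every point has a neighborhood on which all but finitely many $W_k$ vanish.
Thus $\phi$ is convex and $C^\infty$, and $\phi\ge\phi(0)=0$.

Let $\gamma\in\left]0,1\right]$ and $k\ge1/\gamma$, so that $\gamma\in I_k$. Write
$\phi=\phi_k+R+W_k+V$, with $R=\sum_{j\ge k}R_j$ and $V=\sum_{j>k}W_j$. Then
$\sup\|\nabla R\|\le2\varepsilon_k$, and the gradient sequence $(y_n)$ of
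$\phi_k+R$ is orthogonal to $w_j$ and $w'_j$ for every $j>k$. Since
$x_n^\gamma\in\HH_k$, \eqref{e:cross} gives, for $j>k$ and $n\le N$,
\[
\scal{y_n}{\omega_j^\pm}=\scal{y_n}{e_j+\xi_j}\le\frac14+\frac{B_k}{4B_j}<c_j.
\]
So $\nabla V$ vanishes at $y_0,\dots,y_N$. By the claim, the gradient sequence
$(x_n)$ of $\phi$ contains a point where $\phi\ge A_k\ell(\sigma_k)\ge k$. As $k$ is
arbitrarily large, $\sup_n\phi(x_n)=+\infty$. Since
\[
\phi(x_n)\le\scal{x_n}{\nabla\phi(x_n)}=\scal{x_n}{x_n-x_{n+1}}/\gamma,
\]
the sequence $(x_n)$ is unbounded.

Finally, set $\varphi=\phi+\scal{\cdot}{\overline e}^2$ and $x_0=e_0+\overline e$.
The added coordinate evolves independently and equals $(1-2\gamma)^n$, which
covers every $\gamma>1$.
\end{proof}

\section{Application to ergodic variational mean field games}\label{sec:mfg}

We consider the discretized games of \cite[Section~4]{BSY}, with quadratic
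Hamiltonian and viscosity $\nu$, on a periodic $N\times N$ grid of mesh $h=1/N$.
Let $D_1$ and $D_2$ be the forward difference quotients, let $\Delta_h$ be the
five-point Laplacian, and set
\[
[D_hu]_{i,j}=\big((D_1u)_{i,j},(D_1u)_{i-1,j},(D_2u)_{i,j},(D_2u)_{i,j-1}\big),
\qquad\operatorname{div}_h=-D_h^*.
\]
Let $K=\RR_+\times\RR_-\times\RR_+\times\RR_-$, and let $(K_1,K_2)$ be either
$(K,\RR^4)$ or $(\RR^4,K)$. Let $\mathcal D$ be the set of pairs $(m,w)$ such that
$-\nu\Delta_hm+\operatorname{div}_hw=0$, $h^2\sum_{i,j}m_{i,j}=1$, and
$w_{i,j}\in K_1$ for all $i,j$.

We assume that the couplings $f_{i,j}\colon\left]0,+\infty\right[\to\RR$ are $C^1$
with positive derivative, are integrable near $0$, and tend to $+\infty$ at
infinity. Set $F_{i,j}(\rho)=\int_0^\rho f_{i,j}$ for $\rho\ge0$ and
$F_{i,j}(\rho)=+\infty$ otherwise. The conjugate $F_{i,j}^*$ is finite,
nondecreasing, and differentiable. The dual problem \cite[(54)]{BSY} is
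Problem~\ref{prob:main} with
\begin{equation}\label{e:dual}
\psi(\theta,v)=\sigma_{\mathcal D}(-\theta,-v),\qquad
\varphi(\theta,v)=\sum_{i,j}F_{i,j}^*(t_{i,j}),\qquad
t_{i,j}=\theta_{i,j}+Q(v_{i,j}).
\end{equation}
Here $\sigma_{\mathcal D}$ is the support function of $\mathcal D$,
$Q=\|P_{K_2}\cdot\|^2/2$, and $P_{K_2}$ is the projection onto $K_2$. At a solution
$x^*=(\theta^*,v^*)$, the equilibrium density is
$m_{i,j}=(F_{i,j}^*)'(t^*_{i,j})$. It is positive when $\nu>0$
\cite[Proposition~7 and (55)]{BSY}.

\begin{proposition}\label{p:mfg}
Let $x^*$ be a solution to the problem defined by \eqref{e:dual}, with positive
density, and let $M>0$. Then $\Lambda_{2M}(x^*)<+\infty$. For both choices of
$(K_1,K_2)$, FBS converges linearly to $x^*$ whenever $\|x_0-x^*\|\le M$ and
$\gamma\Lambda_{2M}(x^*)<1$.
\end{proposition}

\begin{proof}
Since $m_{i,j}>0$, the function $(F_{i,j}^*)'$ is the inverse of $f_{i,j}$ near
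$t_{i,j}^*$. So $F_{i,j}^*$ is $C^2$ and strongly convex there. As
$\nabla Q=P_{K_2}$ is Lipschitz continuous, $\varphi$ is quadratically bounded at
$x^*$. The dimension is finite, and hence $\Lambda_{2M}(x^*)<+\infty$.

By Theorem~\ref{t:conv}, it remains to check \eqref{e:QG}. For a differentiable
function $g$, write $\mathcal B_g(a,b)=g(a)-g(b)-\scal{a-b}{\nabla g(b)}$. By
\eqref{e:psipos}, for every $x=(\theta,v)\in\dom\psi$,
\[
\Phi(x)-\Phi(x^*)\ge\mathcal B_\varphi(x,x^*)
=\sum_{i,j}\Big(\mathcal B_{F_{i,j}^*}(t_{i,j},t^*_{i,j})
+m_{i,j}\mathcal B_Q(v_{i,j},v^*_{i,j})\Big).
\]
We claim that $\sum_{i,j}\mathcal B_Q(v_{i,j},v_{i,j}^*)\ge\|v-v^*\|^2/4$. This is
clear if $K_2=\RR^4$. If $K_2=K$, then $\mathcal D$ is invariant under translations
by $\{0\}\times\ker\operatorname{div}_h$. Hence $v$ and $v^*$ belong to the range
of $D_h$. In an element of this range, each difference quotient appears once in a
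factor $\RR_+$ of $K$ and once in a factor $\RR_-$. So
$\sum_{i,j}Q(v_{i,j})=\|v\|^2/4$ on this subspace, which proves the claim.

Near $x^*$ we thus have $\Phi(x)-\Phi(x^*)\ge c(\|t-t^*\|^2+\|v-v^*\|^2)$ and
$\|\theta-\theta^*\|\le\|t-t^*\|+c'\|v-v^*\|$, for some $c,c'>0$. This gives
\eqref{e:QG}.
\end{proof}

\begin{remark}
Proposition~\ref{p:mfg} covers $f_{i,j}(\rho)=\rho^{\alpha-1}+c_{i,j}$ for every
$\alpha>1$. For $\alpha>2$, the derivative
$(F_{i,j}^*)'(t)=\max\{t-c_{i,j},0\}^{1/(\alpha-1)}$ is not locally Lipschitz, and
\cite[Section~5.2]{BSY} is restricted to $\alpha\le2$. The proposition also gives
linear convergence for $K_2=K$. That formulation was the fastest in the
experiments of \cite{BSY}, but no rate was obtained for it there, because $\varphi$
is not locally strongly convex.
\end{remark}

\end{document}
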